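# Uncoded Multicast Service Chain Control in Arbitrarily Varying Networks: The Worst-Case Backlog at Fixed Load Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packet duplication enlarges the capacity region of a distributed computing network, and known policies attain the enlarged region under stationary conditions. We ask how much backlog is needed when arrivals and capacities vary arbitrarily, provided that the traffic of each time window fits within a fraction $\rho$ of that window's multicast capacity region. For unicast, polynomial backlog suffices. For multicast with indivisible packets and no coding, we show that at every fixed $\rho\in(0,1)$ the worst case is quasi-polynomial in the number $N$ of nodes of the layered network. There are directed networks, with one source and one destination set, on which every online policy has average backlog $N^{\Omega(\log N/\log\log N)}$, although a clairvoyant policy delivers each packet within its own window. Conversely, one deterministic online policy keeps the backlog below $N^{O(\log^3N)}$ on every network, when the burst size, the number of streams and the spread of per-packet workloads are polynomial in $N$. This policy is centralized and solves Steiner tree problems.

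## I. Introduction

Many stream-processing services pass data through a chain of functions and deliver the result to several users. A network that duplicates packets internally can share transmissions and computations among these users. At the network edge, however, links and servers come and go with no reliable statistics. An operator must then answer two questions:

- how much of the multicast capacity can be used without knowledge of the future;
- how many packets must be kept waiting in order to use it.

For fixed capacities and i.i.d. arrivals, throughput-optimal policies are known. Sinha and Modiano [4] and Zhang et al. [3] route each packet on a Steiner tree chosen from virtual queue lengths. Cai, Llorca, Tulino and Molisch [1], [2] obtain a fully distributed policy by queueing each packet according to the destinations that it still has to reach. With $D$ destinations, this takes $2^D$ queues per node. These queues record a real difference from unicast: two packets of one stream at one node need not be interchangeable. This raises the question of whether every policy must pay for that difference in backlog.

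Arbitrarily varying networks are well studied for unicast, where balancing and max-weight rules have stability and throughput guarantees [5]–[9]. The closest earlier work on multicast is by Awerbuch, Brinkmann and Scheideler [10], who treat routing and admission control against an adversary that changes the network. Work on token forwarding [11], [12] concerns graphs that are connected in every round and in which every node is a destination, and the gaps found there are polynomial. To our knowledge, at a fixed load in general networks, neither a superpolynomial lower bound on multicast backlog nor a quasi-polynomial upper bound was known.

We prove both, for indivisible packets without coding, under the window condition of Definition 1.

- **Lower bound (Theorem 1).** At every fixed load, however small, there are networks with a single stream on which every online policy has average backlog $N^{\Omega(\log N/\log\log N)}$. The policy may be centralized and randomized, with unlimited storage and computation.
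- **Upper bound (Theorem 2).** At load $1-\epsilon$, a deterministic centralized policy has backlog $(N/\epsilon)^{O(\epsilon^{-1}\log^3(2D/\epsilon))}$ at all times, up to factors polynomial in the burst size, the number of streams and the spread of workloads. It handles arbitrary service chains with flow scaling.

Several tools are borrowed. The lower bound uses polynomial fingerprints, a covering gadget in the spirit of [14], and a counter-like schedule of the kind used for buffer bounds on a line in [13]. The policy uses virtual-queue routing [3], [4], tree shortcutting [15], exponential weights [16], invariants over subsets of queues [6], and rounding by linear dependence [17]. Its timing rests on the principle behind selective prediction [18], [19], that a bounded sequence fluctuates strongly at only a few time scales.

## II. System Model

### A. Cloud Network

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Each link, and the processor of each node, is a *resource*, and $R$ denotes the number of resources. In slot $t$, resource $r$ can perform $C_r(t)\ge0$ units of work. Unused capacity is lost.

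### B. Service Chain

There are $J$ *streams*. Each has a source, a chain of functions, and at most $D$ destinations.

As in [3], a stream is described by its *layered graph*. This graph has one copy of $\mathcal G$ for each stage of the chain. It also has an arc from stage $m$ to stage $m+1$ at every node that can host function $m$. Packets arrive at the *root*, which is the source in the first layer, and must reach the destinations in the last layer. The root is not a destination. Every layered graph has at most $N$ nodes, so $R\le N^2$.

Moving a packet over arc $e$ takes $z_e>0$ units of work from the corresponding resource. With scaling factors $\xi^{(m)}$ and workloads $r^{(m)}$ as in [1], $z_e$ equals $\prod_{i<m}\xi^{(i)}$ for transmission at stage $m$, and $r^{(m)}\prod_{i<m}\xi^{(i)}$ for function $m$. We choose the unit of work so that $1\le z_e\le\zeta$ for all arcs.

A *tree* of a stream is an arborescence of its layered graph that starts at the root and contains all destinations. Its load vector $\mathbf u(T)$ lists the total work that its arcs take from each resource. The nonzero entries are at least $1$, and $\|\mathbf u(T)\|_1\le N\zeta$.

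### C. Data Management

A node that holds a packet may keep it indefinitely and send copies over any outgoing arcs. Work on a copy can start only when the tail of the arc holds the packet, and it may be spread over several slots. The head holds the packet from the end of the slot in which the work finishes. Packets are neither split nor coded.

The *backlog* $Q(t)$ is the number of packets that have arrived by slot $t$ and have not reached all their destinations by the end of that slot.

## III. Policy Space

### A. Online Policies

An *environment* is a sequence of arrivals and capacities. A policy is *online* if its decisions in slot $t$ depend only on the environment up to and including slot $t$, and on private randomness. We impose no queue structure, and duplication need not be efficient in the sense of [1]. A *clairvoyant* policy knows the whole environment.

### B. Problem Formulation

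The following condition is the multicast form of the window conditions in [8], [9].

**Definition 1.** An environment is *$(A,\rho)$-feasible* if time can be partitioned into finite intervals, called *windows*, with the following property. At most $A$ packets arrive in each window, and each such packet $p$ has a convex combination $\mathbf x^p$ of the load vectors of its trees such that

$$\sum_p x^p_r\le\rho\sum_{t\in\text{window}}C_r(t)\qquad\text{for every resource }r.\tag{1}$$

We call $\rho$ the *load* and $A$ the *burst size*. Condition (1) says that the window's arrival rates lie in $\rho$ times the tree-packing capacity region [3] for the window's average capacities. The problem is to find the least backlog that an online policy can guarantee over all such environments.

## IV. Backlog Lower Bound

**Theorem 1.** Let $\alpha,\ell\ge1$ be integers, let $\kappa=12\alpha(\ell+1)$, and let $q$ be the power of two in $[3\kappa^3,6\kappa^3)$. There are a directed network with $N=q^{4\kappa}$ nodes, a single stream with no functions and $z_e=1$, and a random environment that does not depend on the policy, such that:

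1. Every realization is $(q,1/\alpha)$-feasible, and a clairvoyant policy delivers each packet within $2\ell+4$ slots.
2. Every online policy satisfies
$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb E\{Q(t)\}\ \ge\ N^{\ell/4}=N^{\Omega(\log N/(\alpha\log\log N))}.$$

The construction makes every path through the network spell a word. The destinations force an economical delivery to spell palindromes. The schedule lets a palindrome cross the middle of the network in only one window, and there the policy has to guess.

### A. The Network

Let $\mathbb F$ be the field with $q$ elements. A *letter* is a polynomial over $\mathbb F$ of degree less than $\kappa$, so two distinct letters agree at fewer than $\kappa$ points. Put $h=2\ell+1$ and $k(i)=\min\{i,h+1-i\}$. Besides the source, the nodes are:

- *level-$i$ nodes* $(x,z,y)$ for $1\le i\le h$, where $x,z\in\mathbb F^{i-1}$ and $y$ is a letter;
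- *relays* $[x,z,b]$, where $x,z\in\mathbb F^\ell$ and $b\in\mathbb F$;
- *leaves* $(x,z)$, where $x,z\in\mathbb F^h$;
- *selectors* $\langle k,y\rangle$, where $1\le k\le\ell+1$ and $y$ is a letter;
- *destinations* $d(x,B)$, where $x\in\mathbb F^h$, $B\subseteq\{1,\dots,\ell+1\}\times\mathbb F^2$ and $|B|\le\kappa$.

We call $x$ the *position* of a node. There are at most $q^{h+3\kappa}$ destinations and at most $(h+4)q^{2h+\kappa}$ other nodes. Since $h\le\kappa/6$, we can add isolated nodes to make the total exactly $q^{4\kappa}$.

The source has links to all level-1 nodes and all selectors. For a level-$i$ node $(x,z,y)$ and each $\chi\in\mathbb F$, put $x'=(x,\chi)$ and $z'=(z,y(\chi))$. The node has links to:

- all relays $[x',z',\cdot]$, if $i=\ell$;
- the leaf $(x',z')$, if $i=h$;
- all level-$(i+1)$ nodes $(x',z',\cdot)$, otherwise.

Relay $[x,z,b]$ has links to the level-$(\ell+1)$ nodes $(x,z,c)$ whose letter $c$ is a constant. Hence a path with letters $y_1,\dots,y_h$ that ends at leaf $(x,z)$ satisfies

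$$z_i=y_i(x_i),\qquad 1\le i\le h.\tag{2}$$

The *fingerprint* of selector $\langle k,y\rangle$ at $x\in\mathbb F^h$ is $(k,y(x_k),y(x_{h+1-k}))$. Destination $d(x,B)$ has a link from each selector whose fingerprint at $x$ is not in $B$. It also has a link from each leaf $(x,z)$ such that $(k,z_k,z_{h+1-k})\in B$ for all $k\le\ell+1$.

### B. The Environment

Fix an order on the letters. Time is divided into *periods* of $W=q^{\kappa\ell}=N^{\ell/4}$ windows, and each window has $h+3$ slots. The windows of a period are labeled by the $\ell$-tuples of letters, in lexicographic order. For each window and each $x\in\mathbb F^\ell$, draw an independent uniform *shift* $\pi(x)\in\mathbb F$.

In the first slot of window $(a_1,\dots,a_\ell)$, exactly $q$ packets arrive. For each $c\in\mathbb F$, put $a_{\ell+1}=c$ and let the tree $T_c$ consist of:

1. the links to the selectors $\langle k,a_k\rangle$, for $k\le\ell+1$;
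2. for each $x\in\mathbb F^h$, the path to a leaf at position $x$ that has letters $a_{k(1)},\dots,a_{k(h)}$ and uses the relay with $b=c-\pi(x_1,\dots,x_\ell)$;
3. one link into each destination from one of these selectors or leaves.

The links in item 3 exist. If none of these selectors has a link to $d(x,B)$, then all their fingerprints lie in $B$, and by (2) the leaf at position $x$ has such a link.

Each link receives capacity equal to $\alpha$ times the number of trees $T_c$ that use it. It has this capacity in one slot of the window and zero capacity in the others. Links into selectors use slot 1. Slots $1,\dots,h+3$ are used, in order, by the links into levels $1,\dots,\ell$, the relays, levels $\ell+1,\dots,h$, the leaves, and the destinations.

Sending one packet on each $T_c$ proves part 1 of the theorem. The $q$ trees together use every value of $b$ at every position, so the shifts of a window do not affect any capacity until after the slot in which the relays are fed.

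### C. Proof of Part 2

Fix a period. We consider only the packets that arrive in it, and only their receptions during it.

For one such packet, let $n_i$, $n_{\rm rel}$ and $n_{\rm sel}$ count the level-$i$ nodes, relays and selectors that it reaches. Call it *cheap* if

$$\sum_{i=1}^h\frac{n_i}{q^{i-1}}+\frac{n_{\rm rel}}{q^\ell}+n_{\rm sel}\le\kappa.\tag{3}$$

For a tree $T_c$, the left side equals $3(\ell+1)$. By the choice of capacities, its sum over the $qW$ packets is therefore at most $3\alpha(\ell+1)qW=\kappa qW/4$. So at most a quarter of the packets are not cheap.

We show that each fixed packet is both cheap and delivered with probability at most $1/4$.

*Step 1: most positions force a palindrome.* Suppose the packet is cheap and delivered. Call $x\in\mathbb F^h$ *ambiguous* if, for some $i$, the packet reaches a level-$i$ node with position $(x_1,\dots,x_{i-1})$ and letter $y$, and also a selector $\langle k(i),y'\rangle$, such that $y\ne y'$ and $y(x_i)=y'(x_i)$. The fraction of ambiguous $x$ is at most

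$$\sum_i\frac{n_i}{q^{i-1}}\cdot n_{\rm sel}\cdot\frac\kappa q\le\frac{\kappa^3}q\le\frac13.$$

Take an unambiguous $x$, and let $B$ be the set of fingerprints at $x$ of all reached selectors. Then $|B|\le\kappa$, and no reached selector has a link to $d(x,B)$. So this destination receives the packet from a leaf $(x,z)$. By the definition of its links, there are reached selectors $\langle k,a_k\rangle$, for $k\le\ell+1$, with $z_i=a_{k(i)}(x_i)$ for every $i$.

Trace first receptions back from this leaf to the source. By (2) and unambiguity, the letters of the resulting path are $y_i=a_{k(i)}$.

*Step 2: a palindrome crosses the middle in one window.* Let $t_i$ be the label of the window in which the level-$i$ node of this path first receives the packet. Then $t_1\le\dots\le t_h$. For $i\ne\ell+1$, the $k(i)$-th letter of $t_i$ is $a_{k(i)}$, because otherwise no link into that node has capacity.

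We claim that the first $k$ letters of $t_k$ are lexicographically at least $(a_1,\dots,a_k)$, for every $k\le\ell$. This is clear for $k=1$. It passes from $k$ to $k+1$ because $t_{k+1}\ge t_k$ and the $(k+1)$-th letter of $t_{k+1}$ is $a_{k+1}$.

The same argument, run backward from $t_h$, shows that the first $k$ letters of $t_{h+1-k}$ are at most $(a_1,\dots,a_k)$. Taking $k=\ell$ gives

$$(a_1,\dots,a_\ell)\le t_\ell\le t_{\ell+1}\le t_{\ell+2}\le(a_1,\dots,a_\ell).$$

Thus the relay on the path forwards the packet in the same window in which it first receives it.

Give each reached relay $[x',z',b]$ the *color* $b+\pi(x')$, using the shift of the window in which it first receives the packet. In that window, the relay can forward only to the node whose letter equals its color. So the relay on our path has color $a_{\ell+1}$, which is the letter of a reached selector.

This holds for at least two thirds of the $x\in\mathbb F^h$, and hence at no fewer than $2q^\ell/3$ relay positions. At most $\kappa$ selectors are reached. Writing $X_c$ for the number of reached relays of color $c$, we conclude that

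$$\max_cX_c\ge\frac{2q^\ell}{3\kappa}\ge4\kappa q^{\ell-1}.\tag{4}$$

*Step 3: an online policy cannot choose colors.* Now fix a color $c$, without conditioning on the packet being cheap or delivered. Suppose that in some window the packet first reaches $m$ relays at position $x'$. These relays have distinct indices $b$. Given the history up to the end of that slot, the shifts of the window are independent and uniform. So the number of these relays that get color $c$ is a Bernoulli variable $X'$ with mean $m/q$, and $\mathbb E\{2^{X'}\}\le e^{m/q}$.

Multiplying over positions, and conditioning window by window, gives

$$\mathbb E\{2^{X_c}e^{-n_{\rm rel}/q}\}\le1.$$

A cheap packet has $n_{\rm rel}\le\kappa q^\ell$. By Markov's inequality and a union bound over $c$, the probability that the packet is cheap and satisfies (4) is at most

$$q\,(e/16)^{\kappa q^{\ell-1}}\le6\kappa^3\,4^{-\kappa}\le\tfrac14.$$

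*Conclusion.* In expectation, at least $qW/2$ packets of the period are undelivered at its end. Only $qW/4$ packets arrive in its last quarter, so $\mathbb E\{Q(t)\}\ge qW/4$ throughout that quarter. This holds in every period, whatever happened earlier. The lower limit of the time average is therefore at least $qW/16\ge W$.

Finally, $\log N=4\kappa\log q=O(\alpha\ell\log\log N)$, which gives the second form of the bound. ∎

## V. Queueing System

We now prepare the policy. In a varying network, the capacity that makes a tree attractive may disappear before a packet can descend that tree. Each packet must therefore travel on capacity reserved for later trees. The queueing system makes such exchanges possible.

### A. Queueing Dynamics

A *lane* is a virtual link in a stream's layered graph, from an *entry* node to an *exit* node. It has its own queue at every node. It carries *items*, which are packet copies or dummies, and an item leaves the lane on reaching the exit.

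A lane is operated by opening *seats*. Each seat comes with a simple path from the entry to the exit, and different seats may have different paths. Opening a seat admits at most one item at the entry and issues one *ticket* for each arc of the path.

Each resource serves its tickets, from all lanes and streams, in FIFO order and without idling. A ticket for arc $e$ takes $z_e$ units of work. When this work starts, the ticket takes an item from its lane's queue at the tail of $e$, if there is one. It deposits the item at the head at the end of the slot in which the work finishes. A ticket is *pending* from its issue until that moment. An item need not follow the path of the seat that admitted it.

**Lemma 1.** If at most $Y$ tickets are pending at any time, then every lane holds at most $3NY$ items at all times.

*Proof.* Fix a lane and a node $v$ other than its exit. Consider the time since the lane's queue at $v$ was last empty. Let $m$ be the number of seats opened in this time whose paths visit $v$.

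At most $m+Y$ items have joined the queue. At least $m-Y$ tickets leaving $v$ have started, and each has removed an item. So the queue holds at most $2Y$ items. At most $Y$ further items are in transit. ∎

### B. The Lanes of a Tree

Fix $\epsilon\in(0,1)$ and define

$$\delta=\frac1{\lceil12/\epsilon\rceil},\qquad H=\lceil\log_22D\rceil,\qquad\Gamma=\lceil26\ln(4DN^2/\delta)\rceil,$$
$$\theta=(H+1)\Gamma+4,\qquad S=\frac{2H\theta+4}\delta,\qquad S'=(1-3\delta)S,\qquad L=\frac{4D}\delta.$$

All of these except $\delta$ are integers.

Let $T$ be a tree whose leaves are all destinations. Its *skeleton* consists of the root, the destinations and the branching nodes, with the paths between them contracted to edges. It has at most $2D$ nodes. Parents and depths below refer to the skeleton.

Give the root *rank* $0$ and delete it. Give rank $1$ to a centroid of each remaining component, delete these centroids, and continue with ranks $2,3,\dots$. (A centroid is a node whose deletion leaves components of at most half the size.) All ranks are at most $H$. The path between two distinct nodes of equal rank contains a node of smaller rank.

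For a non-root skeleton node $v$, let $v^\uparrow$ be its nearest ancestor of smaller rank. The path of $T$ from $v^\uparrow$ to $v$ is the *shortcut* of $v$. The *chain* of $v$ is the sequence $v,v^\uparrow,v^{\uparrow\uparrow},\dots$, with the root omitted.

**Lemma 2.** Every chain has at most $H$ nodes, and every arc of $T$ lies on at most $H$ shortcuts.

*Proof.* Ranks decrease strictly along a chain. Suppose the shortcuts of two distinct nodes of equal rank share an arc. Then they share a skeleton edge, and the two nodes are connected through its lower end by nodes of no smaller rank. This is impossible, so each arc lies on at most one shortcut of each rank. ∎

For each non-root skeleton node $v$, the tree *sponsors* three lanes:

| Kind | Name of the lane | Path of the seats | Seats |
|---|---|---|---|
| direct | (parent of $v$, $v$, depth of $v$) | from the parent to $v$ in $T$ | $S+4$ |
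| express | ($v^\uparrow$, $v$, depth of $v$) | shortcut of $v$ | $\theta$ |
| backup | ($v^\uparrow$, $v$, rank of $v$) | shortcut of $v$ | $\theta$ |

Trees of one stream share a lane whenever its kind and name agree. A stream has at most $4DN^2$ direct and express lanes, and at most $6DN^2$ lanes in all.

*Launching* $T$ means opening all the seats in the table. By Lemma 2, the number of tickets that a launch issues for each arc of $T$ is at most

$$S+4+2H\theta=(1+\delta)S.\tag{5}$$

## VI. Control Policy Design

Each launch will carry $S$ packets. Sending all of them over shortcuts could multiply the load by $H$. The policy instead moves them at $S$ different speeds, and we show that each shortcut is needed at only a few of these speeds.

In each slot, arrivals and launches are handled first, one at a time, and the resources work afterward.

### A. Route Selection

Put $\eta=\epsilon/2$, $G=AN\zeta$, $\beta=\eta/(16G)$ and $M=6G/\eta$. Each resource has a virtual queue $Z_r$, initially zero, and a weight $w_r=e^{\beta Z_r}$.

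Each arriving packet *nominates* a tree $T$ that minimizes $\langle\mathbf w,\mathbf u(T)\rangle$, and $\mathbf u(T)$ is added to $\mathbf Z$. The leaves of such a tree are destinations. At the end of slot $t$, each $Z_r$ is replaced by $[Z_r-C_r(t)/(1+\eta)]^+$.

**Lemma 3.** In every $(A,1-\epsilon)$-feasible environment, at all times,
$$Z_r\le Z^\star:=G+\beta^{-1}R\ln(4M).$$

*Proof.* Let $\mathbf w$ and $\mathbf w'$ be the weights at the start and end of a window, and write $w(U)=\sum_{r\in U}w_r$. Let $\mathbf x=\sum_p\mathbf x^p$ be as in (1), so $\|\mathbf x\|_1\le G$.

At most $G$ is added to $\mathbf Z$ during the window, so the weight of $r$ never exceeds $e^{\beta G}w_r$. Each nominated tree weighs no more than $\mathbf x^p$ under the current weights. Using $e^y-1\le ye^y$, the nominations raise the total weight by at most $\beta e^{2\beta G}\langle\mathbf w,\mathbf x\rangle$.

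Since $(1-\epsilon)(1+\eta)^2\le1$, queue $r$ is offered at least $(1+\eta)x_r$ service, and $(1+\eta)x_r\le2G$. If $Z_r\ge2G$ at the start, this service lowers its weight by at least

$$\beta e^{-2\beta G}(1+\eta)w_rx_r\ \ge\ \beta e^{2\beta G}(1+\eta/2)w_rx_r.$$

Let $U$ be a set of resources that all start with $Z_r\ge2G$. Let $\mu=\max_{r\notin U}w_r$, with $\mu=0$ if $U$ contains every resource. Then

$$w'(U)-w(U)\le\beta e^{2\beta G}\Big(\mu G-\frac\eta2\sum_{r\in U}w_rx_r\Big)\le\frac\mu2.\tag{6}$$

Suppose that $w'(U)>w(U)$. By (6), $\langle\mathbf w,\mathbf x\rangle\le\mu G(1+2/\eta)$. Also, some $r\in U$ has $w'_r>w_r$. The last nominated tree that used $r$ had weight at least $e^{-\beta G}w_r$ and at most $e^{\beta G}\langle\mathbf w,\mathbf x\rangle$. Hence

$$\min_{r\in U}w_r\le M\mu.\tag{7}$$

Now let $\Delta_k=(4M)^{R+1-k}$ and $B_k=\Delta_1+\dots+\Delta_k$. We claim that $w(U)\le B_{|U|}$ for every set $U$ at every window boundary. This holds initially. Assume it for $\mathbf w$, and prove it for $\mathbf w'$ by induction on $k=|U|$.

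- If some $r\in U$ has $w_r\le\Delta_k/2$, then $w'_r\le\Delta_k$, and so $w'(U)\le B_{k-1}+\Delta_k=B_k$.
- Otherwise all weights in $U$ exceed $2$, so all its queues start above $2G$. If $w'(U)\le w(U)$, we are done. If not, (7) gives $k<R$ and $\mu\ge2\Delta_{k+1}$. Since $w(U)+\mu\le B_{k+1}$, (6) gives $w'(U)\le B_{k+1}-\mu/2\le B_k$.

Thus $w_r\le(4M)^R$ at window boundaries. Within a window, $Z_r$ grows by at most $G$. ∎

**Remark 1.** For unicast streams, Lemmas 1 and 3 already give polynomial backlog. Use one lane per stream, and let each packet open and occupy one seat on its nominated path. Then $Y=R(Z^\star+1)$ bounds the pending tickets, and $Q(t)\le3JNY$.

Nominations are converted into launches separately for each stream. Every $S'$ consecutive nominations form a *group*, represented by the uniform distribution on its nominated trees. As soon as a group's distribution is concentrated on one tree, that tree is launched and the group is removed.

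If $R+1$ groups are present, choose two trees from the support of each. The $R+1$ differences of their load vectors are linearly dependent. Shift probabilities along this dependence until one of them vanishes, and repeat until some group is launched. These shifts preserve the sum of the groups' mean load vectors.

Thus each stream holds back at most $R$ complete groups and one incomplete group. Over any interval of slots, the load of its launched trees on a resource is at most $1/S'$ times its nominated load, plus $(R+1)N\zeta$.

By Lemma 3, the total load nominated on $r$ in slots $t_1,\dots,t_2$ is at most $Z^\star+\sum_{t=t_1}^{t_2-1}C_r(t)/(1+\eta)$. We also have $(1+\delta)S/S'\le1+\eta$. So by (5), the ticket work issued to $r$ in these slots is at most

$$\sum_{t=t_1}^{t_2-1}C_r(t)+2Z^\star+2JS(R+1)N\zeta.$$

Resources do not idle, and each ticket takes at least one unit of work. The number of pending tickets is therefore at most

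$$Y=R\big(1+2Z^\star+2JS(R+1)N\zeta\big).$$

By Lemma 1, the lanes of one stream together hold at most $P=18DN^3Y$ items, however the seats are filled.

### B. Control Policy

It remains to fill the seats. This is done for each stream separately, using its own launches as a clock.

Put $F=\lceil P/\delta\rceil$ and $K=FL^S$. For $0\le j\le S$, divide the launches into consecutive *blocks of scale $j$*, each with $FL^j$ launches. A block of scale $j+1$ has $L$ children of scale $j$. Blocks of scale $S$ are *epochs*. A block ends as soon as the seats of its last launch have been opened.

Let $I_j(n)$ be the scale-$j$ block that contains launch $n$. For a block $I$ that is not an epoch, let $I+m$ be the $m$-th block after $I$, counted cyclically among the children of its parent. Let $f_\sigma(I)$ count the launches in $I$ that sponsor lane $\sigma$.

A direct lane of depth $k$ has *offset* $o_\sigma=2k-1$, and an express lane of depth $k$ has offset $o_\sigma=2k$. All offsets are less than $4D$. For these lanes, call $I$ *$\sigma$-bad* if

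$$f_\sigma(I+o_\sigma)<f_\sigma(I)/4.$$

Arriving packets wait in a source queue, and the policy proceeds as follows.

1. **Loading.** Each launch takes $S$ packets from the source queue, adding dummy packets if there are too few. It gives them the *classes* $0,\dots,S-1$. The source keeps copies.

2. **Admission.** At the end of $I=I_j(n)$, the class-$j$ packet of launch $n$ is *rejected* in either of two cases:
   - $I$ is among the last $4D$ children of its parent;
   - for some direct or express lane $\sigma$ sponsored by $n$, at least $\Gamma$ of the blocks $I_0(n),\dots,I_{j-1}(n)$ are $\sigma$-bad.

   The second test depends only on launches in $I$, so it can be made online. A packet that is not rejected is *accepted*, and the root is marked *reached* for it.

3. **Forwarding.** For an accepted packet, consider each skeleton node $v$ of depth $k\ge1$.
   - If the parent of $v$ is reached, the packet requests a seat in the direct lane of $v$ throughout block $I+2k-1$.
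   - If it obtains no direct seat for $v$, and $v^\uparrow$ is reached, it requests a seat in the express lane of $v$ throughout block $I+2k$.

   Node $v$ is marked reached as soon as either request is granted. Each newly opened seat goes to a waiting request of the lowest class.

4. **Late items.** At the end of each scale-0 block, every packet of the current epoch that has an item from this epoch inside a direct or express lane is marked *spoiled*. A spoiled packet still follows step 3, but it fills its seats with dummies.

5. **Completion.** At the end of the epoch, its rejected and spoiled real packets return to the source queue. Each accepted, unspoiled packet files a request in the backup lane of each unreached skeleton node $v$. This request never expires. It is *ready* once $v^\uparrow$ holds the packet, and *completed* when its item exits the lane. Each backup seat goes to a ready waiting request, if there is one.

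For an unspoiled packet, every item seated in step 3 exits before the end of the block in which it was seated. By induction on depth, such a packet is present at the entry of each lane that it requests in step 3, and it arrives at every node marked reached. So the policy can be carried out, and it is online.

### C. Performance Analysis

**Theorem 2.** Let $\epsilon\in(0,1)$ and $A\ge1$. For any network and streams as in Section II, the deterministic centralized online policy above satisfies

$$Q(t)\le(AJ\zeta)^{O(1)}\,(N/\epsilon)^{O(\epsilon^{-1}\log^3(2D/\epsilon))}$$

for all $t$, in every $(A,1-\epsilon)$-feasible environment. The implied constants are absolute.

The proof uses two lemmas. The first shows that few packets are returned, because most launches see few bad scales.

**Lemma 4.** At most $3\delta SK$ packets of an epoch are rejected or spoiled.

*Proof.* For $a,b\ge0$,

$$\frac{\sqrt a+\sqrt b}2+\frac{\sqrt a}{25}\,\mathbb I\{b<a/4\}\le\sqrt{\frac{a+b}2}.\tag{8}$$

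Without the indicator term, this is concavity. With it, (8) holds because $\sqrt{(1+x^2)/2}-(1+x)/2$ decreases on $[0,1]$ and exceeds $1/25$ at $x=1/2$.

Fix a direct or express lane $\sigma$, and put $\gamma=26/25$. Apply (8) with $a=f_\sigma(I)$ and $b=f_\sigma(I+o_\sigma)$, and sum over the children $I$ of a block $\hat I$. The cyclic shift permutes these children, so the Cauchy–Schwarz inequality gives

$$\sum_I\gamma^{\mathbb I\{I\text{ is }\sigma\text{-bad}\}}\sqrt{f_\sigma(I)}\le\sqrt{Lf_\sigma(\hat I)}.\tag{9}$$

Let $\nu_j(n)$ count the $\sigma$-bad blocks among $I_0(n),\dots,I_{j-1}(n)$. Every scale-$j$ block $I$ satisfies

$$\sum_{n\in I:\ n\text{ sponsors }\sigma}\gamma^{\nu_j(n)}\le\sqrt{|I|\,f_\sigma(I)}.$$

For $j=0$ this follows from $f_\sigma(I)\le|I|$, and (9) gives the induction step.

Taking $j=S$, at most $K\gamma^{-\Gamma}$ sponsors of $\sigma$ in the epoch have $\nu_S(n)\ge\Gamma$. Since $\ln\gamma\ge1/26$, summing over lanes shows that the second admission test affects at most $4DN^2K\gamma^{-\Gamma}\le\delta K$ launches. It therefore rejects at most $\delta SK$ packets.

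The first test rejects a fraction $4D/L=\delta$ of the packets. At most $P$ packets are spoiled at the end of each scale-0 block, which gives at most $PK/F\le\delta K$ in the epoch. ∎

The second lemma shows that $\theta$ seats per shortcut are enough for all $S$ classes.

**Lemma 5.** In step 3, a request of the class-$j$ packet of launch $n$ in lane $\sigma$ is granted whenever $I_j(n)$ is not $\sigma$-bad. Moreover, each skeleton node of a launch is left unreached by at most $H\Gamma$ of its accepted packets.

*Proof.* Fix a launch $n$ and a direct or express lane $\sigma$ that it sponsors. By the second admission test, there are at most $\Gamma$ accepted classes $j$ for which $I_j(n)$ is $\sigma$-bad.

Suppose the first assertion holds for a class $j$. Then the following two facts hold for every accepted packet of that class.

- **(a)** If $v$ is left unreached, then $I_j(n)$ is bad for the express lane of some node in the chain of $v$. Otherwise the nodes of the chain would be reached one after another, starting from the root.
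- **(b)** If the packet requests the express lane of $v$, then $I_j(n)$ is bad for the direct lane of $v$, or the parent of $v$ is left unreached.

By these facts and Lemma 2, among the classes for which the first assertion holds, a launch makes at most $(H+1)\Gamma=\theta-4$ requests in any one express lane.

We now prove the first assertion by induction on $j$. Let $I=I_j(n)$ and $I'=I+o_\sigma$. Let $m=S$ if $\sigma$ is direct, and $m=\theta-4$ if it is express. During $I'$, exactly $(m+4)f_\sigma(I')$ seats of $\sigma$ are opened. We count the requests in $\sigma$ of class at most $j$ that are active during $I'$.

Requests of class $j$ come from launches in $I$. There are at most $f_\sigma(I)\le4f_\sigma(I')$ of them, including ours.

A request of class $j'<j$ is active only within the scale-$(j'+1)$ block that contains its launch. That launch therefore lies in $I'$. Each sponsor of $\sigma$ makes at most $m$ such requests: this is immediate for a direct lane, and it follows from the induction hypothesis for an express lane. So there are at most $mf_\sigma(I')$ of them.

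Our request is present from the start of $I'$. If it were never granted, every seat opened in $I'$ would go to a different one of the other requests just counted. There are too few of them, which completes the induction.

The second assertion follows from (a) and Lemma 2. ∎

*Proof of Theorem 2.* Fix a stream. Each undelivered packet is in the source queue, belongs to the current epoch, or has an uncompleted backup request. The current epoch has at most $SK$ packets. We bound the other two counts.

*Source queue.* Consider the time since the last launch that used a dummy packet, or since the start if there was none. The queue was then empty. Suppose that $a$ packets have arrived and $m$ launches have occurred since.

The grouping rule gives $m\ge a/S'-(R+1)$. By Lemma 4, at most $3\delta S(m+K)$ packets have been returned. So the queue holds at most

$$a+3\delta S(m+K)-Sm=a-S'm+3\delta SK\le S(R+1)+SK$$

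packets.

*Backup requests.* Let $V_k$ be the supremum over time of the number of uncompleted backup requests of rank at most $k$, with $V_0=0$. Fix a backup lane $\sigma$ of rank $k$. Let $t_0$ be the last moment at which one of its seats was left empty, or the start if there was none.

No request waiting at $t_0$ was ready. Each therefore belonged to a different packet with an uncompleted request of smaller rank. So at most $V_{k-1}$ requests were waiting.

By Lemma 5, an epoch $I$ files at most $H\Gamma f_\sigma(I)\le\theta f_\sigma(I)$ requests in $\sigma$. It opens $\theta f_\sigma(I)$ seats there, and every seat opened after $t_0$ is filled. Only the epoch in progress at $t_0$ can file more requests after $t_0$ than it opens seats after $t_0$, and its excess is at most $\theta K$. Hence at most $V_{k-1}+\theta K$ requests are waiting in $\sigma$.

There are at most $N^2$ backup lanes of rank $k$, and at most $P$ items inside lanes. Therefore

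$$V_k\le V_{k-1}+N^2(V_{k-1}+\theta K)+P,$$

and so $V_H\le(N^2+1)^H(\theta K+P)$.

Summing over the streams gives

$$Q(t)\le J\Big[S(R+1)+2SK+(N^2+1)^H(\theta K+P)\Big].$$

The quantities $S$, $\theta$, $P$ and $F$ are polynomial in $A,J,\zeta,N$ and $1/\epsilon$. Finally, $K=FL^S$ and

$$S\log L=O\big(\epsilon^{-1}\log^2(2D)\,\log(N/\epsilon)\,\log(2D/\epsilon)\big).$$

This proves the stated bound. ∎

**Corollary 1.** Fix $\rho\in(0,1)$. Consider instances with at most $N$ nodes in each layered graph and with $A,J,\zeta\le N$. Let $Q^\star(N,\rho)$ be the worst case, over these instances, of the best bound on $\sup_t\mathbb E\{Q(t)\}$ that an online policy can guarantee in all $(A,\rho)$-feasible environments. Then

$$N^{\Omega(\log N/\log\log N)}\le Q^\star(N,\rho)\le N^{O(\log^3N)},$$

with constants that depend only on $\rho$.

*Proof.* The upper bound is Theorem 2 with $\epsilon=1-\rho$. For the lower bound, apply Theorem 1 with $\alpha=\lceil1/\rho\rceil$ and the largest $\ell$ for which $q^{4\kappa}\le N$. Then $\ell=\Theta(\log N/\log\log N)$, and the backlog is at least $q^{\kappa\ell}=2^{\Theta(\ell^2\log\ell)}$. ∎

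### D. Complexity Issue

The policy needs $A$ and $\epsilon$, but it needs neither the window boundaries nor any statistics. It reads all virtual queues and coordinates the lanes centrally, and we do not charge for control messages. Each nomination requires a minimum-weight Steiner arborescence, which the Dreyfus–Wagner recursion [20] finds in $3^DN^{O(1)}$ operations.

Theorem 2 thus concerns the backlog that is attainable in principle. It makes no claim of distributed operation, polynomial running time or optimal operating cost. Theorem 1 applies regardless of control overhead and running time.

## VII. Conclusions

We studied multicast service chain control with indivisible, uncoded packets when arrivals and capacities vary arbitrarily under a window condition. At every fixed load below capacity, and with polynomially bounded traffic parameters, the worst-case backlog of the best online policy is quasi-polynomial in the network size. No redesign of the queues can recover the polynomial backlog of unicast, but backlog exponential in the number of destinations is avoidable. It remains open to locate the exponent between $\log N/\log\log N$ and $\log^3N$, and to attain the upper bound with a fully distributed policy.
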